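# Dynamical sources on a finite alphabet: initial densities, Dirichlet series, and tameness.

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical source is made of a shift and an initial density. Its tameness, which governs the error terms in the analysis of tries, is usually deduced from geometric or diophantine conditions on the shift alone. We ask how tame the source can be made when the shift is imposed and the density is free. Alphabets are finite, and densities are bounded away from zero and infinity.

For every complete shift with increasing affine branches, we build a density for which the $n$-th largest prefix probability is $1/(hn+O(1))$, where $h$ is the entropy. The source is then strongly tame, and the mean size of a trie is $n/h+O(1)$. For every nonlinear shift of the Good Class, we obtain $1/(hn+O(\sqrt n))$. In the affine case we also study the regularity that is needed. The density above has finite $q$-variation for all $q>1$. Another density, of class $\mathcal C^1$, gives hyperbolic tameness of every exponent, with no diophantine hypothesis. But for Baire-generic slopes, no density of bounded variation gives strong tameness.

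**Plan of the paper.** Section 1 recalls the framework of Roux and Vallée [13] and poses the question. Section 2 states the three theorems and relates them to earlier work. Sections 3, 4 and 5 contain the proofs.

## 1. Sources and their tameness.

**1.1. Dynamical sources.** Let $\Sigma=\{1,\dots,r\}$ with $2\le r<\infty$. A shift $T$ of $[0,1]$ belongs to the *Good Class* if it has $r$ surjective branches whose inverses are $\mathcal C^2$, uniformly contracting, and of bounded distortion. Let $I_w$ be the fundamental interval of the prefix $w$, and $p_w$ its length. Bounded distortion gives

$$p_{uv}\asymp p_up_v,\qquad \frac{p_{vui}}{p_{vu}}=\frac{p_{ui}}{p_u}\,\bigl(1+O(p_u)\bigr)\qquad(u,v\in\Sigma^\star,\ i\in\Sigma).\tag{1}$$

Classically, $T$ has an ergodic invariant probability $\pi$ with a positive Lipschitz density. Its entropy is denoted by $h$.

A probability density $g$ on $[0,1]$ is *admissible* if $g$ and $1/g$ are bounded. The source $(T,g)$ has entropy $h$. Its fundamental probabilities and its Dirichlet series [15] are

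$$P_w=\int_{I_w}g,\qquad \Lambda(s)=\sum_{w\in\Sigma^\star}P_w^s,\qquad s=\sigma+it.$$

We write $P_{(n)}$ for the $n$-th largest $P_w$, counted with multiplicity. The mean size and the mean path length of a trie on $n$ independent words are

$$R(n)=\sum_w\bigl[1-(1-P_w)^n-nP_w(1-P_w)^{n-1}\bigr],\qquad C(n)=\sum_w nP_w\bigl[1-(1-P_w)^{n-1}\bigr].\tag{2}$$

**1.2. Tameness.** A source is *tame on a region* if $\Lambda$ is meromorphic and of polynomial growth there, and its only pole is a simple pole at $s=1$ with residue $1/h$. Following [13], the source is

- *S-tame* (strongly tame) of abscissa $\delta>0$ if it is tame on $\sigma>1-\delta$;
- *H-tame* (hyperbolically tame) of exponent $\alpha>0$ if it is tame on $\sigma>1-A\max(|t|,B)^{-\alpha}$ for some $A,B>0$.

Theorem 2 of [13] converts these properties into error terms for tries and binary search trees.

**1.3. Affine shifts.** Let $\mathbf p=(p_1,\dots,p_r)$ be a positive probability vector. The *affine shift* $T_{\mathbf p}$ has increasing affine branches, on consecutive intervals of lengths $p_i$. Put

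$$\lambda(s)=\sum_ip_i^s,\qquad \bar p=\max_i p_i .$$

By a *zero* we always mean a solution of $\lambda(s)=1$. The vector $\mathbf p$ is *periodic* if all the $p_i$ are integer powers of one number, and *aperiodic* otherwise.

For $g=1$ the source is memoryless, and $\Lambda=1/(1-\lambda)$. This source is never S-tame, and it is H-tame only under a diophantine condition on the $\log p_i$ [7, 9].

**1.4. The question.** The criteria UNI, DIOP2 and DIOP3 of [13] concern only the shift. In the formula $\Lambda(s)=(I-\mathbb H_s)^{-1}[L^s](0,1)$ of that paper, the density enters through the function $L^s$, so it acts on the residues. Can one density make all the residues near the line $\sigma=1$ vanish, apart from the one at $s=1$? How regular can such a density be?

## 2. Influence of the initial density.

**2.1. Overview.** Informally, the answer is as follows.

**Theorem.** *Every shift of the Good Class on a finite alphabet is made S-tame by some admissible density. Every affine shift is made H-tame by some $\mathcal C^1$ admissible density. A Baire-generic affine shift is not made S-tame by any admissible density of bounded variation.*

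**2.2. Rough densities.** Recall that $g$ has finite $q$-variation if the sums $\sum|g(x_{k+1})-g(x_k)|^q$ are bounded over all subdivisions.

**Theorem 1.** *(a) Every affine shift $T_{\mathbf p}$ has an admissible density $g$, of finite $q$-variation for all $q>1$, for which*

$$1/P_{(n)}=hn+O(1).$$

*The function $\Lambda(s)-h^{-s}\zeta(s)$ is analytic on $\sigma>0$, and the source is S-tame of every abscissa $\delta<1$. For some constant $a$,*

$$R(n)=\frac nh+O(1),\qquad C(n)=\frac{n\log n}{h}+an+O(1).$$

*If $\mathbf p$ is aperiodic, $g$ can be chosen with $\|g-1\|_\infty$ arbitrarily small.*

*(b) Every shift of the Good Class on a finite alphabet has an admissible density for which $1/P_{(n)}=hn+O(\sqrt n)$. The source is S-tame of every abscissa $\delta<1/2$.*

We do not claim that these densities are continuous.

**2.3. Smooth densities.** With a $\mathcal C^1$ density we obtain a logarithmic region.

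**Theorem 2.** *Every affine shift $T_{\mathbf p}$ has an admissible density of class $\mathcal C^1$ for which the source is tame on a region*

$$\sigma>1-c\,\bigl(\log(|t|+2)\bigr)^{-\kappa},\qquad c>0,\quad \kappa=4r+12 .$$

*In particular, this source is H-tame of every exponent $\alpha>0$.*

The theorem applies, for instance, when $r=2$ and $\log p_1/\log p_2$ is a Liouville number. The memoryless source is then not H-tame of any exponent.

**2.4. Densities of bounded variation.** In general, Theorem 1(a) fails for $q=1$, and the region of Theorem 2 cannot be enlarged to a half-plane.

**Theorem 3.** *For each $r$, there is a meagre subset of the open simplex such that the following holds for every $\mathbf p$ outside it. For every admissible density $g$ of bounded variation, the series $\Lambda$ of $(T_{\mathbf p},g)$ has non-real poles in every half-plane $\sigma>1-\delta$, $\delta>0$.*

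The exceptional set is dense, since it contains the periodic vectors (see 4.2). We do not determine its Lebesgue measure.

**2.5. Some history.** For the uniform density and an affine shift, the poles were located by Lapidus and van Frankenhuijsen [9] and by Flajolet, Roux and Vallée [7]. Strong tameness under UNI comes from Dolgopyat [4], Baladi and Vallée [1], and Cesaratto and Vallée [3]. That method gives a small strip depending on the shift, and it excludes affine shifts.

In the periodic case, it is well known that a logarithmic change of variable removes the main oscillation. The idea appears in the sequence of de Bruijn and Erdős [2] and in Martin's spiral storage (see [10]). The closest earlier result is due to Kesseböhmer and Kombrink [8, Corollary 2.14]: lattice self-similar fractals of the line have Minkowski measurable $\mathcal C^{1+\alpha}$ images. In terms of poles, this removes one arithmetic progression on the critical line. Theorems 1 and 2 remove irregularly placed poles to the left of that line. We know of no earlier result of this kind, nor of an obstruction like Theorem 3.

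Several tools are borrowed. The tree of integers in 3.2 is an asymmetric numeral system in the sense of Duda [5], who also observed the approximate $1/n$ law of its states. The discretization by Hall's theorem in 3.4 is an idea of Lax [11]. The function $M$ of 5.1 is a self-similar cocycle of the kind studied in [6]. Lemma 7 uses the method of Ljunggren [12] and is in the spirit of Schinzel's theorems [14].

## 3. Proof of Theorem 1.

**3.1. From labels to densities.** It suffices to label the words suitably.

**Lemma 1.** *Let $T$ be in the Good Class and $0<\theta\le1$. Suppose that all but finitely many words carry labels $x_w>0$ such that*

$$x_{wi}\,p_{wi}=x_w\,p_w\bigl(1+O(x_w^{-\theta})\bigr),\qquad \#\{w:x_w\le X\}=X+O(X^{1-\theta}).$$

*Then some admissible density satisfies $1/P_{(n)}=hn+O(n^{1-\theta})$. Moreover, $\Lambda(s)-h^{-s}\zeta(s)$ is analytic on $\sigma>1-\theta$, and the source is S-tame of every abscissa $\delta<\theta$.*

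*Proof.* The labels tend to infinity, and by (1) the ratios $p_{wi}/p_w$ are bounded away from $1$. So, outside a finite set of words, the labels grow at least geometrically along branches. Hence $y_w=x_wp_w$ converges uniformly along branches to a function $y$ on $[0,1]$. This function is bounded above and below, and $y=y_w(1+O(x_w^{-\theta}))$ on $I_w$.

Take $g=c/y$, where $c$ normalizes. Then $c/P_w=x_w+O(x_w^{1-\theta})$, and therefore $c/P_{(n)}=n+O(n^{1-\theta})$.

It follows that $\sum_{P_w\ge1/X}P_w\sim c\log X$. This sum is the mean number of prefixes $w$ of a random word that satisfy $P_w\ge 1/X$. That number is uniformly $O(\log X)$, and by the Shannon–McMillan–Breiman theorem it is almost surely equivalent to $(\log X)/h$. Thus $c=1/h$.

The last assertions follow from $P_{(n)}^s-(hn)^{-s}=O(|s|n^{-\sigma-\theta})$, valid for $0<\sigma\le2$. ∎

**3.2. Affine shifts.** Sort the pairs $(n,i)$, with $n\ge1$ and $i\in\Sigma$, by increasing value of $n/p_i$, breaking ties arbitrarily. Let $f_i(n)$ be one plus the rank of $(n,i)$. Since $\sum_j\lfloor p_jX\rfloor$ pairs have value at most $X$,

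$$|f_i(n)-n/p_i|\le r,\qquad f_i(n)>n.$$

Every integer $m\ge2$ is $f_i(n)$ for exactly one pair, and we call $n$ its parent. The rules $x_\emptyset=1$ and $x_{wi}=f_i(x_w)$ therefore define a bijection from $\Sigma^\star$ onto the positive integers. It satisfies

$$|y_{wi}-y_w|\le r\,p_{wi},\tag{3}$$

so Lemma 1 applies with $\theta=1$.

*Variation.* With half-open intervals, $y=y_\emptyset+\sum_{w,i}(y_{wi}-y_w)\mathbf 1_{I_{wi}}$. The intervals with $2^{-k-1}<p_{wi}\le2^{-k}$ have bounded overlap. By (3), they contribute a step function with $O(2^k)$ steps and height $O(2^{-k})$. Its $q$-variation norm is $O(2^{k/q-k})$, which is summable for $q>1$. So $y$, and hence $g$, has finite $q$-variation.

*Tries.* Write $\#\{w:P_w\ge1/X\}=(X-1)/h+\Delta(X)$ for $X\ge1$, where $\Delta$ is bounded. Read (2) as Stieltjes integrals in $X=1/P_w$. The first part contributes

$$\frac{n-1}{h}\ \text{ to } R(n),\qquad \frac nh\sum_{k<n}\frac1k\ \text{ to } C(n).$$

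The integrand of $R(n)$ is monotone and bounded by $1$, so $d\Delta$ contributes $O(1)$. The integrand of $C(n)$ is $n/X$ minus a unimodal function bounded by $1$. There $d\Delta$ contributes $n\int X^{-1}d\Delta+O(1)$, and this integral converges.

**3.3. Densities close to 1.** Let $\mathbf p$ be aperiodic. The renewal theorem gives $\#\{w:p_w\ge1/X\}\sim X/h$.

Let $S$ consist of $m$ words with the largest $p_w$, and let $A$ be the set of words outside $S$ whose parent is in $S$. Let $B$ be the set of integers $>m$ whose parent is $\le m$. Both $A$ and $B$ have $(r-1)m+1$ elements.

Consider the numbers $1/(hmp_w)$ for $w\in A$, and the numbers $n/m$ for $n\in B$. As $m\to\infty$, both families lie within $o(1)$ of the interval $[1,1/\min p_i]$. On that interval, both have the counting function

$$u\mapsto m\sum_i\bigl(\min(1,p_iu)-p_i\bigr)+o(m),$$

and the sum is continuous and strictly increasing. So the order-preserving bijection $w\mapsto x_w$ from $A$ to $B$ satisfies $hp_wx_w=1+o(1)$ uniformly.

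Continue the labelling by $x_{wi}=f_i(x_w)$. The arguments of 3.2 still apply, and (3) gives $y=1/h+o(1)$ uniformly. Thus $\|g-1\|_\infty\to0$, which completes the proof of (a).

**3.4. Nonlinear shifts.** The ratio $p_{wi}/p_w$ now depends on the end of $w$, so the labels must remember a suffix.

*A continuous model.* Put $\pi_u=\pi(I_u)\asymp p_u$. Let $Y$ be the set of left-infinite words. Give mass $\pi_u$ to the set $[u]$ of those ending with $u$. By (1), the ratios $p_{ui}/p_u$ and $\pi_{ui}/\pi_u$ have a common limit $q_i(\eta)$ when $u$ runs through the suffixes of $\eta\in Y$. Moreover,

$$p_{wi}/p_w=q_i(\eta)\bigl(1+O(p_u)\bigr)\quad\text{if $u$ is a common suffix of $w$ and $\eta$.}\tag{4}$$

The map $\eta\mapsto\eta i$ has Jacobian $q_i$. Let $\xi=1/(r-1)$ and $\Omega=(\xi,\infty)\times Y$. The injections

$$\Phi_i(x,\eta)=\bigl(x/q_i(\eta),\,\eta i\bigr)$$

preserve the product measure and have disjoint images. The rest $\Omega_0$ of $\Omega$ is bounded, with measure $\xi\sum_i\int(1-q_i)=1$.

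*Cells.* Put $c_\emptyset=\xi$. If $u'$ is $u$ without its first letter, let $c_u$ be the least $c\ge\max(c_{u'},\pi_u^{-2})$ for which $(c-c_{u'})\pi_u$ is an integer. By induction, $\pi_u^{-2}\le c_u\le2\pi_u^{-2}$ for nonempty $u$.

Cut $(c_{u'},c_u]\times[u]$ into *cells of type $u$*, of width $1/\pi_u$. The cells partition $\Omega$ and have measure $1$. A cell $K$ with right end $x=x(K)$ has width $O(\sqrt x)$, and its type satisfies $p_u\asymp x^{-1/2}$. So the number of cells with $x(K)\le X$ is $X+O(\sqrt X)$.

*Matching.* The sets $\Phi_i(K)$ and $\Omega_0$ form a second partition of $\Omega$ into sets of measure $1$. Each set of either partition meets finitely many sets of the other, and Hall's condition holds on both sides by comparison of measures. Hence there is a bijection between the two partitions in which matched sets intersect. Let $f_i(K)$ be the cell matched with $\Phi_i(K)$. If $K$ has type $u$, then for some $\eta\in[u]$,

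$$x(f_iK)=\frac{x(K)}{q_i(\eta)}\bigl(1+O(x(K)^{-1/2})\bigr).\tag{5}$$

Let $S=\{K:x(K)\le X_0\}$. Take $X_0$ so large that $S$ contains the cell matched with $\Omega_0$, and that $x(f_iK)>x(K)$ outside $S$. The cells outside $S$ then form complete $r$-ary trees, with $r|S|-(|S|-1)=(r-1)|S|+1$ roots.

Match these roots with the words of a complete prefix code of the same size, and continue by $K_{wi}=f_i(K_w)$. The labels $x_w=x(K_w)$ satisfy the counting hypothesis of Lemma 1 with $\theta=1/2$.

*Tracking the suffix.* Follow a branch $w_0,w_1,\dots$ from a code word. Let $x_k$ be the label of $w_k$, let $u_k$ be the type of its cell, and let $v_k$ be the longest common suffix of $w_k$ and $u_k$. All the estimates below are uniform in the branch. By (4) and (5),

$$x_{k+1}p_{w_{k+1}}=x_kp_{w_k}\bigl(1+O(x_k^{-1/2}+p_{v_k})\bigr).\tag{6}$$

If $w_{k+1}=w_ki$, then one of $u_{k+1}$ and $u_ki$ is a suffix of the other. So either $v_{k+1}=u_{k+1}$, or $v_{k+1}$ ends with $v_ki$.

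Let $j\le k$ be the last index with $v_j=u_j$, or $j=0$ if there is none. Then $v_k$ ends with $v_j$ followed by the last $k-j$ letters of $w_k$. By (1),

$$p_{v_k}=O\bigl(x_j^{-1/2}\,p_{w_k}/p_{w_j}\bigr).$$

This tends to $0$ as $k\to\infty$. By (6), the sequence $x_k^{1/2}p_{w_k}$ therefore decreases from a fixed index on, and the last bound becomes $p_{v_k}=O(x_k^{-1/2})$. Now (6) is the first hypothesis of Lemma 1, and (b) is proved. ∎

## 4. Proof of Theorem 2.

From now on the shift is affine.

**4.1. The numerator and the zeros.** The next two lemmas also serve in Section 5.

**Lemma 2.** *Let $g$ be admissible and of bounded variation. Then $F=(1-\lambda)\Lambda$ is analytic on $\sigma>0$, with $F(s)=O(|s|)$ for $1/2\le\sigma\le2$.*

*If $s$ is a zero with $\sigma>0$ and $f$ has bounded variation, then*

$$\mu_s^{(k)}(f)=\sum_{|w|=k}p_w^{s-1}\int_{I_w}f$$

*tends to a limit $\mu_s(f)$. The error is $O(\bar p^{\,k\sigma}\operatorname{Var}f)$, uniformly for $\sigma$ bounded away from $0$. Finally, $F(s)=\mu_s(g^s)$, and in particular $F(1)=1$.*

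*Proof.* Let $f_w$ be the mean of $f$ on $I_w$, and put $\Lambda_k=\sum_{|w|=k}P_w^s$. Then

$$F=1+\sum_{k\ge0}(\Lambda_{k+1}-\lambda\Lambda_k),\qquad \Lambda_{k+1}-\lambda\Lambda_k=\sum_{|w|=k}\sum_ip_{wi}^s\,(g_{wi}^s-g_w^s).\tag{7}$$

The oscillations of $g$ on the intervals of depth $k$ add up to at most $\operatorname{Var}g$. So the $k$-th term is $O(|s|\bar p^{\,k\sigma})$.

At a zero, $\mu_s^{(k+1)}(f)-\mu_s^{(k)}(f)=\sum_{|w|=k}\sum_ip_{wi}^s(f_{wi}-f_w)$, which is bounded in the same way. Moreover, (7) telescopes to $F(s)=\lim\Lambda_k(s)$, and $\Lambda_k(s)-\mu_s^{(k)}(g^s)=O(|s|\bar p^{\,k\sigma})$. ∎

**Lemma 3.** *There is $c_0>0$ with the following properties.*

*(i) A zero with $\sigma\ge1/2$ satisfies $\sigma\le1$ and $p_i^{1-s}=1+O(\sqrt{1-\sigma})$.*

*(ii) If $|\sigma-1|\le c_0$ and $|1-\lambda(s)|\le c_0$, there is a zero within $O(|1-\lambda(s)|)$ of $s$. The zeros with $\sigma\ge1-c_0$ are $c_0$-separated.*

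*(iii) If $\mathbf p$ is aperiodic, then $s=1$ is the only zero on $\sigma=1$, and other zeros come arbitrarily close to this line.*

*Proof.* Put $\eta=|\sigma-1|+|1-\lambda(s)|$. We have

$$\sum_i p_i^\sigma\bigl(1-\cos(t\log p_i)\bigr)=\lambda(\sigma)-\operatorname{Re}\lambda(s)=O(\eta).$$

Hence $p_i^{1-s}=1+O(\sqrt\eta)$, which gives (i) and the first part of (iii).

For small $\eta$, it follows that $|\lambda'+h|\le h/2$ on a disc of fixed radius about $s$. So $\lambda$ is injective there, and Rouché's theorem gives (ii). Dirichlet's approximation theorem provides large $t$ with $\lambda(1+it)$ arbitrarily close to $1$, and (ii) then completes (iii). ∎

**4.2. Choice of the unknown.** Write $\widehat f(s)=\int f(y)e^{(s-1)y}dy$. Let $\ell=\max_i\log(1/p_i)$. Let $J=[0,a]$, where $a\ge\ell+2$ is an integer multiple of $\log(1/p_1)$. Let $\mathcal K$ be the set of real continuous functions $\rho$ on $J$ with $|\rho-1|\le1/2$.

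For $\rho\in\mathcal K$, choose $c_\rho$ so that $y\mapsto c_\rho\int_0^y\rho(u)e^{-u}du$ maps $J$ onto $[0,1]$, and let $\varphi$ be the inverse map. The density $g$ proportional to $e^{\varphi}$ is admissible and $\mathcal C^1$. At a zero $s$, define $D(s)$ by

$$c_\rho^{-1}\mu_s(e^{s\varphi})=\widehat\rho(s)+D(s).$$

By Lemma 2, $F(s)=0$ if and only if $\widehat\rho(s)+D(s)=0$.

Let $\Gamma_k=\{\log(1/p_w):|w|=k\}$, a set of at most $(k+1)^{r-1}$ elements. Let $\rho_{k,\gamma}$ be the restriction of $\rho$ to the union of the $\varphi(I_w)$ with $|w|=k$ and $p_w=e^{-\gamma}$. At a zero with $\sigma\ge1/2$, Lemma 2 gives, for every $k\ge0$,

$$D(s)=\sum_{\gamma\in\Gamma_k}\bigl(e^{-\gamma(s-1)}-1\bigr)\,\widehat{\rho_{k,\gamma}}(s)+O(|s|\bar p^{\,k/2}).\tag{8}$$

In particular, $D(s)=O(|s|)$.

If $\mathbf p$ is periodic, take $\rho=1$. The zeros near the line $\sigma=1$ lie on it, and they satisfy $p_i^{s-1}=1$. Thus $D(s)=\widehat\rho(s)=0$ at all of them except $s=1$. The argument of 4.6 then shows that the source is S-tame.

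Assume now that $\mathbf p$ is aperiodic. For a large $B$, put

$$Z=\bigl\{\text{zeros with } |t|\ge B \text{ and } 1-\sigma\le(\log|t|)^{-\kappa}\bigr\}.$$

We shall solve $\widehat\rho+D=0$ on $Z$. The implied constants in 4.3–4.5 depend on neither $\rho$ nor $B$.

**4.3. Two tools.** The first replaces a backward translation by a small combination of forward translations.

**Lemma 4.** *For integers $j\ge2$ and $N\ge j^3$, there is a real series $Q(z)=\sum_{n\ge1}b_nz^n$ such that $\sum|b_n|=O(j^{3/2}N^{-1/2})$ and*

$$z^{-1}-1=Q(z)+O\bigl((2N|1-z|)^j\bigr)\qquad\text{for } |z|\le1,\ |1-z|\le 1/(2N).$$

*Proof.* Put $\omega=1-1/N$ and

$$U=\frac{1-z}{1-\omega z},\qquad V=\frac1N\sum_{m=1}^jU^m=(z^{-1}-1)(1-U^j),\qquad Q=zV(1+V).$$

In the stated range, $|U|\le2N|1-z|$. Since $v=z^{-1}-1$ satisfies $zv(1+v)=v$, the approximation follows.

On $|z|=1$, we have $|1-\omega z|^2=N^{-2}+\omega|1-z|^2$. Hence $|U|^m\le2$ for $m\le j$, and $|U'|\le N$. So $V=O(j/N)$ and $V'=O(j^2)$ on the circle.

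Apply the Cauchy–Schwarz inequality and Parseval's identity to $V$ for the indices below $jN$, and to $V'$ for the others. The coefficients of $V$ then have $\ell^1$ norm $O(j^{3/2}N^{-1/2})$. The same bound follows for $Q$. ∎

The second tool brings forward translations back into $J$.

**Lemma 5.** *Let $f$ be bounded and supported in an interval of length $a$ contained in $[1,\infty)$. There is a function $Sf$ supported in $[1,1+\ell]$ such that $\|Sf\|_\infty=O(\|f\|_\infty)$ and $\widehat{Sf}=\widehat f$ at every zero. The map $S$ is real, linear, and does not increase $L^1$ norms.*

*Proof.* Consider the walk that moves from $y$ to $y+\log p_i$ with probability $p_i$, stopped as soon as it lies in $[1,1+\ell)$. Let $Sf(y)\,dy$ be the image of $f(y)\,dy$ under the stopped walk.

At a zero, $e^{(s-1)y}$ is harmonic for the walk, and the stopping time is bounded. So $\widehat{Sf}(s)=\widehat f(s)$. Also,

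$$|Sf(y)|\le\sum_wp_w|f(y-\log p_w)|=O(\|f\|_\infty),$$

because a walk with steps $\log(1/p_i)$ visits an interval of length $a$ a bounded number of times. ∎

**4.4. Approximate correction.** For large $j$, let $k=O(j)$ be the least integer with $\bar p^{\,k/2}\le2^{-6j}$. Apply Lemma 4 with $N=j^{2r+4}$, and put

$$u_j=\sum_{\gamma\in\Gamma_k}\sum_{n\ge1}b_n\,S\bigl[\rho_{k,\gamma}(\cdot-n\gamma)\bigr].$$

Then

$$\|u_j\|_\infty=O\bigl(j^{r-1}\cdot j^{3/2}N^{-1/2}\bigr)=O(j^{-3/2}).$$

At a zero, $\widehat{u_j}(s)=\sum_\gamma Q(e^{\gamma(s-1)})\,\widehat{\rho_{k,\gamma}}(s)$.

Suppose that $s\in Z$ and $|t|^{1/2}\le2^j\le|t|^2$. Each number $z=e^{\gamma(s-1)}$ is a product of $k$ factors $p_i^{1-s}$. By Lemma 3(i), $|z|\le1$ and $|1-z|=O(j^{1-\kappa/2})$, so that $N|1-z|=O(1/j)$. Comparison with (8) gives

$$\widehat{u_j}(s)=D(s)+O(|t|^{-2})\qquad\bigl(s\in Z,\ |t|^{1/2}\le2^j\le|t|^2\bigr).\tag{9}$$

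Fix a real $\chi\in\mathcal C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1$ to $6$. Put $\chi_j(y)=2^j\chi(2^jy)$. On $Z$ we have

$$\widehat{\chi_j}(s)=1+O\bigl((|t|/2^j)^6\bigr)\qquad\text{and}\qquad\widehat{\chi_j}(s)=O\bigl((2^j/|t|)^6\bigr).$$

With $j_0=\lfloor\frac12\log_2B\rfloor$, define

$$u_\rho=\sum_{j>j_0}(\chi_j-\chi_{j-1})*u_j .$$

This function is continuous and supported in $J$, and $\|u_\rho\|_\infty=O((\log B)^{-1/2})$.

For $s\in Z$, the multipliers $\widehat{\chi_j}(s)-\widehat{\chi_{j-1}}(s)$ add up to $1+O(|t|^{-3})$. Their absolute values add up to $O(1)$, and the indices outside the range of (9) contribute only $O(|t|^{-3})$ to that sum. Since $D(s)=O(|t|)$, we obtain $\widehat{u_\rho}(s)=D(s)+O(|t|^{-2})$.

By Lemma 3(i) and the choice of $a$, we also have $\widehat{\mathbf 1_J}(s)=O(|t|^{-1}(\log|t|)^{-\kappa/2})$ on $Z$. Hence

$$e_\rho(s):=\widehat{\mathbf 1_J}(s)+D(s)-\widehat{u_\rho}(s)=O\bigl(|t|^{-1}(\log|t|)^{-2}\bigr)\qquad(s\in Z).\tag{10}$$

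**4.5. Exact correction.** The least gap $d$ between the ordinates of distinct points of $Z$ tends to infinity with $B$. Otherwise, by Lemma 3(i) and (ii), a limit of such gaps would be a real $\tau\ne0$ with $\tau\log p_i\in2\pi\mathbb Z$ for all $i$, and $\mathbf p$ would be periodic. In particular, (10) gives $\|e_\rho\|_{\ell^1(Z)}=O(1/\log B)$.

Fix a real smooth function $\vartheta$ with integral $1$, compactly supported inside $J$. Put $\vartheta_s(y)=\vartheta(y)e^{(1-s)y}$. For $s,s'\in Z$,

$$\widehat{\vartheta_s}(s)=1,\qquad \widehat{\vartheta_s}(s')=O(|t-t'|^{-2})\quad(s'\neq s).$$

This matrix is $\mathrm{Id}+O(d^{-2})$ on $\ell^1(Z)$, so it is invertible for large $B$. We obtain an operator $E:\ell^1(Z)\to\mathcal C(J)$ of norm $O(1)$ with $\widehat{Ee}=e$ on $Z$. The function $Ee$ is real when $e(\bar s)=\overline{e(s)}$.

For large $B$, the map

$$\Psi(\rho)=1-u_\rho-Ee_\rho$$

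therefore sends $\mathcal K$ into itself. By (10), $\widehat{\Psi(\rho)}=-D$ on $Z$.

We check that $\Psi$ is continuous with relatively compact image. Each $\rho_{k,\gamma}$, hence each $u_j$, depends continuously on $\rho$ in $L^1$. So each term of the series for $u_\rho$ is continuous in $\rho$ for the supremum norm. Each term also ranges over an equi-Lipschitz family, and the series converges uniformly. Each $e_\rho(s)$ is continuous in $\rho$ by (8), and (10) dominates $e_\rho$ by a fixed summable sequence. This gives both properties.

Schauder's theorem now provides a fixed point $\rho$. For the corresponding density, $F$ vanishes on $Z$.

**4.6. Growth.** Let $c$ and $c'$ be small. For $|t|\le B+1$, the region of Theorem 2 contains no zero but $s=1$, where the residue of $\Lambda$ is $F(1)/h=1/h$.

Now let $s$ be in the region, with $|t|>B+1$ and $\sigma\le1+c_0$. If $|1-\lambda(s)|\ge c'(\log|t|)^{-\kappa}$, then $\Lambda(s)=O(|t|\log^\kappa|t|)$.

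Otherwise, Lemma 3(ii) gives a point $s'\in Z$ with $|s-s'|=O(|1-\lambda(s)|)$. We have $F(s')=0$, and $F'=O(|t|)$ by Cauchy's estimate. So $\Lambda(s)=O(|t|)$, and the singularities at the zeros are removable. ∎

## 5. Proof of Theorem 3.

We first prove an obstruction for certain periodic vectors, and then show that these vectors are dense.

**Proposition 1.** *Let $p_i=\beta^{n_i}$ with positive integers $n_i$. Suppose that $\beta$ has an algebraic conjugate $z$ with $\beta<|z|<1$. For every admissible density of bounded variation, there is $s\ne1$ such that $\beta^s\in\{\beta,z\}$ and $F(s)\neq0$.*

Every such $s$ is a zero, since $\sum z^{n_i}=1$. In 5.1–5.3 we assume that $F$ vanishes at all of them, and we reach a contradiction.

**5.1. A self-similar curve.** Put $\sigma_0=\log|z|/\log\beta\in(0,1)$. Let $\tau:\mathbb Q(\beta)\to\mathbb Q(z)$ be the field isomorphism with $\tau(\beta)=z$.

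If $\beta^s=z$, then $p_w^s=\tau(p_w)$, so $\mu=\mu_s$ does not depend on $s$. Put $M(x)=\mu(\mathbf 1_{[0,x]})$. This function is bounded by Lemma 2, with $M(0)=0$ and $M(1)=1$. If $I_w$ has left end $b$, then

$$M(b+p_wx)-M(b)=\tau(p_w)M(x)\qquad(0\le x\le1).\tag{11}$$

An interval of length $\varepsilon$ meets $O(1)$ of the maximal fundamental intervals of length $\le\varepsilon$. By (11), $M$ oscillates by $O(\varepsilon^{\sigma_0})$ on each of them. So $M$ is Hölder of exponent $\sigma_0$.

**5.2. From vanishing residues to a local relation.**

**Lemma 6.** *There is a finite nonempty family of points $x_j\in(0,1)$, reals $a_j>0$, signs $\epsilon_j$ and integers $k_j$ such that*

$$\sum_jz^{k_j}\epsilon_j\bigl[M(x_j+\epsilon_ja_ju)-M(x_j)\bigr]=o(|u|^{\sigma_0})\qquad(u\to0).\tag{12}$$

*Proof.* Write $g=\beta^\psi$, so that $\psi$ has bounded variation. Complete the graph of $\psi$ by vertical segments at its jumps. Parametrize it by arc length as $(X(\theta),Y(\theta))$ for $0\le\theta\le L$. By the area formula, $N(y)=\#Y^{-1}(y)$ is integrable.

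Almost every $y$ is *regular* in the following sense: $Y^{-1}(y)$ is a finite subset of $(0,L)$, and at each of its points $X$ and $Y$ are differentiable with $Y'\ne0$. For regular $y$, the set $\{\psi\le y\}$ is a finite union of intervals up to a null set. Hence

$$H(y):=\mu(\mathbf 1_{\psi\le y})=\sum_{Y(\theta)=y}\operatorname{sign}Y'(\theta)\;M(X(\theta))+\mathbf 1_{Y(L)<y}.\tag{13}$$

The Lebesgue measure $H_0(y)$ of $\{\psi\le y\}$ is given by the same formula, with $x$ in place of $M(x)$.

For $\sigma>0$, we have $g^s=s\log(1/\beta)\int\beta^{sy}\mathbf 1_{\psi\le y}\,dy$. Also $\mu_s^{(k)}(\mathbf 1_{\psi\le y})=O(1+N(y))$ by Lemma 2. Dominated convergence gives

$$F(s)=s\log(1/\beta)\int\beta^{sy}H(y)\,dy\qquad\text{if }\beta^s=z.$$

When $\beta^s=\beta$, the same formula holds with $H_0$. These integrals are the Fourier coefficients of two periodized functions. Our assumption and $F(1)=1$ therefore give, for almost every $y$,

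$$\sum_{k\in\mathbb Z}z^kH(y+k)=0,\qquad \sum_{k\in\mathbb Z}\beta^kH_0(y+k)=\frac{\beta^{-y}}{\log(1/\beta)}.\tag{14}$$

Choose $y$ satisfying (14) such that every $y+k$ is regular and is a point of approximate continuity of $N$. List the finitely many $\theta_j$ with $Y(\theta_j)=y+k_j$ and $k_j\in\mathbb Z$. Put

$$x_j=X(\theta_j),\qquad\epsilon_j=\operatorname{sign}Y'(\theta_j),\qquad a_j=X'(\theta_j)/|Y'(\theta_j)|\ge0.$$

For $u$ in a set of density one at $0$, the identities (14) hold at $y+u$, the levels $y+k+u$ are regular, and $N(y+k+u)=N(y+k)$. By the intermediate value theorem, $Y$ takes the value $y+k_j+u$ at a point $\theta_j+u/Y'(\theta_j)+o(u)$. The value of $X$ there is $x_j+\epsilon_ja_ju+o(u)$. Since $N$ is unchanged, there are no other crossings.

Subtract (14) at $y$ from (14) at $y+u$, using (13). The second identity gives $\sum\beta^{k_j}a_j=\beta^{-y}$, so some $a_j$ is positive. The first identity and the Hölder bound give (12), where the indices with $a_j=0$ may be dropped. The remaining $x_j$ lie in $(0,1)$, because $X'(\theta_j)>0$. Finally, the Hölder bound extends (12) from a set of density one to all small $u$. ∎

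**5.3. The local relation is impossible.** Consider the tilings $V$ of $\mathbb R$ by intervals with lengths $\beta^d$, where $0\le d<\max n_i$. They form a compact space under local convergence of their vertex sets.

Let $M_V$ be the continuous function with $M_V(0)=0$ such that $M_V(b+\beta^dx)-M_V(b)=z^dM(x)$ on each tile $[b,b+\beta^d]$. It depends continuously on $V$, and

$$M_V(b')-M_V(b)=\tau(b'-b)\qquad\text{for vertices } b,b'.\tag{15}$$

*Blowing up.* Take the partition of $[0,1]$ into maximal fundamental intervals of length $\le\beta^m$, and dilate it by $\beta^{-m}$ about $x_j$. Along a subsequence, these partitions converge to tilings $V_j$. By (11),

$$z^{-m}\bigl[M(x_j+\beta^mu)-M(x_j)\bigr]\longrightarrow M_{V_j}(u).$$

So each $M_{V_j}$ satisfies on $\mathbb R$ the same Hölder bound as $M$, and (12) becomes

$$\sum_jG_j=0,\qquad G_j(u)=z^{k_j}\epsilon_jM_{V_j}(\epsilon_ja_ju).$$

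*Recurrence.* The tuples $(V_j)$ with these two properties form a compact set, invariant under the flow $V_j\mapsto V_j-\epsilon_ja_ju$. By Birkhoff's recurrence theorem, we may replace our tuple by a recurrent one, with return times $t_n\to\infty$.

There are only finitely many tile lengths. By aligning one vertex, we therefore find $\delta_{j,n}\to0$ such that $V_j-\epsilon_ja_j(t_n+\delta_{j,n})$ coincides exactly with $V_j$ on any given bounded interval, for large $n$. In particular, $a_j(t_n+\delta_{j,n})$ is the distance between two vertices, and it lies in $\mathbb Z[\beta]$.

Pass to a subsequence on which the pattern of equalities among the $\delta_{j,n}$ is constant. This divides the indices into classes $A$, with common values $\delta_{A,n}$. Put $G_A=\sum_{j\in A}G_j$. On bounded intervals and for large $n$, (15) gives

$$G_A(u+t_n+\delta_{A,n})=G_A(u)+\tau\Bigl(\sum_{j\in A}\beta^{k_j}a_j(t_n+\delta_{A,n})\Bigr).\tag{16}$$

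The argument of $\tau$ is positive, and $\tau$ is injective. So $G_A$ is not constant. Since $G_A(u)=O(|u|^{\sigma_0})$ with $\sigma_0<1$, no $G_A$ is a polynomial.

*Elimination.* Consider the relations $\sum_Ac_AG_A^{(m)}=0$ between distributional derivatives, with $m\ge1$ and the $c_A$ not all zero. There is at least one, namely $\sum G_A'=0$. Choose one with the fewest nonzero coefficients. It has at least two, since no $G_A$ is a polynomial.

Fix $A_0$ with $c_{A_0}\neq0$, and put $\eta_{A,n}=\delta_{A_0,n}-\delta_{A,n}$. Translate the relation by $t_n+\delta_{A_0,n}$, apply (16), and subtract the original relation. On any bounded interval and for large $n$, we get

$$\sum_Ac_A\bigl[G_A^{(m)}(\cdot+\eta_{A,n})-G_A^{(m)}\bigr]=0.$$

Divide by $\max\{|\eta_{A,n}|:c_A\ne0\}$, which is positive and tends to $0$. Along a subsequence, we obtain in the limit

$$\sum_{c_A\neq0}c_Ae_AG_A^{(m+1)}=0,\qquad e_{A_0}=0,\quad\max|e_A|=1.$$

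This is a shorter nontrivial relation. The contradiction proves Proposition 1. ∎

**5.4. Conjugates.**

**Lemma 7.** *Suppose that the positive integers $n_i$ satisfy no nontrivial relation $\sum k_in_i=0$ with integers $k_i$ and $\sum|k_i|\le6$. Let $\beta\in(0,1)$ be the positive root of $f(X)=\sum X^{n_i}-1$. Then every root $z$ of $f$ with $f(1/z)\ne0$ is conjugate to $\beta$.*

*Proof.* Put $n_0=0$. Write $f=AB$ in $\mathbb Z[X]$, where $A$ is the minimal polynomial of $\beta$. The Laurent polynomial $\tilde f(X)=A(X)B(1/X)$ satisfies

$$\tilde f(X)\tilde f(1/X)=f(X)f(1/X).$$

The right side has constant term $r+1$. It has $r(r+1)$ other terms, with the distinct exponents $n_a-n_b$. Hence $\tilde f$ has exactly $r+1$ terms, with coefficients $\pm1$.

Translate the exponents of $\tilde f$ so that one of them is $0$. The other $r$ exponents have the form $n_a-n_b$, and so do their differences. By the hypothesis, any two of the corresponding pairs $(a,b)$ share their first or their second entry. So they all share the same entry, and the exponents of $\tilde f$ form a translate of $\{n_a\}$ or of $\{-n_a\}$. Comparing coefficients gives

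$$\tilde f=\pm X^kf(X)\qquad\text{or}\qquad\tilde f=\pm X^kf(1/X).$$

In the second case $A$ is reciprocal, so $f(1/\beta)=0$, which is false. In the first case $B$ is reciprocal, so every root $z$ of $B$ satisfies $f(1/z)=0$. ∎

**5.5. End of the proof.** For an integer $K\ge2$, let $\mathcal E_K$ be the set of $\mathbf p$ for which some density satisfies

$$1/K\le g\le K,\qquad \operatorname{Var}g\le K,\qquad F=0\ \text{ at every zero } s\ne1 \text{ with } \sigma>1-1/K.$$

It suffices to show that each $\mathcal E_K$ is closed in the open simplex and has empty interior.

*The set is closed.* Let $\mathbf p^{(m)}\to\mathbf p$ with $\mathbf p^{(m)}\in\mathcal E_K$. By Helly's theorem, a subsequence of the corresponding densities converges pointwise to a density with the same bounds. By (7), the numerators converge locally uniformly on $\sigma>0$. By Hurwitz's theorem, each zero for $\mathbf p$ is a limit of zeros for $\mathbf p^{(m)}$. Thus $\mathbf p\in\mathcal E_K$.

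*The interior is empty.* The vectors $\mathbf p$ with rationally independent $\log p_i$ are dense. Fix one of them. By Lemma 3, it has a zero $s^*$ with $1-1/K<\operatorname{Re}s^*<1$, and with each $p_i^{s^*}$ so close to $p_i$ that $\lambda(-s^*)\ne1$.

Put $n_i=\lfloor m\log(1/p_i)\rfloor$, and define $\beta\in(0,1)$ by $\sum\beta^{n_i}=1$. As $m\to\infty$, the vectors $\mathbf p^{(m)}=(\beta^{n_i})$ tend to $\mathbf p$. By Hurwitz's theorem, they have zeros $s_m\to s^*$.

For large $m$, the $n_i$ satisfy the hypothesis of Lemma 7, and $z=\beta^{s_m}$ satisfies $f(1/z)\neq0$. So $z$ is conjugate to $\beta$, and $\beta<|z|<\beta^{1-1/K}$. Proposition 1 shows that $\mathbf p^{(m)}\notin\mathcal E_K$. Hence the complement of $\mathcal E_K$ is dense. ∎
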